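\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathbb L}
\newcommand{\TT}{\mathbb T}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}

\title{Threshold cascades on large random networks:\\ prediction at all times and generic near-periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local mean-field recursions describe the first steps of a threshold cascade on a large sparse random network. We show that they also control its entire future, even when agents can abandon an action they have adopted. We consider synchronous monotone binary dynamics on configuration models of finite mean degree, with any mixture of one-way and mutual links and finitely many communities. Initial states are independent, with probabilities $\xi$ (the seed) bounded away from $0$ and $1$. We assume that every class of links that carries influence can end in a finite group of agents who, once unanimous, never change. An arbitrarily small fraction of stubborn agents ensures this. Then, with probability exponentially close to one, the fraction of adopters lies at \emph{all} times, up to an error $\eps$, between the outputs of the recursion for the seeds $\xi-\eps$ and $\xi+\eps$. This remains true if an adversary controls a small enough fraction of the agents. For all but countably many seeds on each line $\{\xi+h\}$, the dynamics is nearly periodic: with a transient and a period that do not depend on the network size, all but a fraction $\eps$ of the agent--phase pairs are frozen forever. For undirected threshold networks the period is two, and at those seeds the recursion approximates the fraction of adopters uniformly in time.
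\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a technology, a convention or a protest takes hold is a question about the long run. In Granovetter's Linear Threshold Model (LTM) \cite{Gra}, each of $n$ agents repeatedly chooses between actions $0$ and $1$, and chooses $1$ exactly when enough of the agents she observes did so in the previous round. The links of a large network are rarely known. One would therefore like to predict the fraction $z(t)$ of state-$1$ adopters from statistics alone.

Como, Rossi and Fagnani \cite{CRF} showed that, on most directed networks with given degree and threshold statistics, $z(t)$ is close to the output of a scalar recursion
\begin{equation}\label{scalar}
x(t+1)=\phi(x(t))\,,\qquad y(t+1)=\psi(x(t))\,.
\end{equation}
This recursion is now used to design interventions \cite{CMCF}. The result leaves two gaps, both noted in \cite{CRF}. First, its error bounds are informative only for $t=O(\log n)$, so the limit of \eqref{scalar} takes $n\to\infty$ before $t\to\infty$. The fate of an actual network is given by the opposite order. Second, the LTM on undirected networks is not covered, because a mutual link returns an agent's influence to her. Networks with both kinds of links are harder still. They have neither a scalar recursion nor the Lyapunov function \cite{GO} that forces undirected threshold networks into cycles of length at most two. Monotonicity alone does not replace these tools, since monotone Boolean networks can have exponentially long attractors \cite{JM}.

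This paper addresses both gaps. We allow any mixture of one-way and mutual links, finitely many communities, any degree distribution of finite mean, and any monotone update rules. Initial states are independent, with probabilities given by a seed $\xi$ bounded away from $0$ and $1$. Our one structural hypothesis is Assumption (A) of Section \ref{sec:model}: every class of links that carries influence can end in a finite group that is cohesive, in the sense of Morris \cite{Mor}, for both actions. It holds if an arbitrarily small random fraction of the agents keep their initial state. It also holds for the plain LTM on undirected or mixed networks as soon as two simple types of agents occur.

Let $y(t,\xi)$ be the output of the local mean-field recursion. We prove that, for every seed and every $\eps>0$, with probability at least $1-e^{-\beta n}$,
\begin{equation}\label{main}
y(t,\xi-\eps)-\eps\ \le\ z(t)\ \le\ y(t,\xi+\eps)+\eps\qquad\text{for all }t\ge0\,.
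\end{equation}
No stability or convergence of the recursion is assumed. The bound survives arbitrary behavior of $\delta n$ agents chosen with full knowledge of the network, for some $\delta=\delta(\eps)>0$. We also show that, for all but countably many seeds on each line $\{\xi+h\}$, the individual states are periodic up to an arbitrarily small error, with a transient and a period independent of $n$. At those seeds there is no chaos, and the limits of large size and long time commute for the average adoption.

The closest earlier work is as follows. For progressive dynamics, where adoption is irreversible, the final state on configuration models is known \cite{Ami,Lel,ACM}. For reversible choices, the recursion defining $y$ is a form of the dynamic cavity equations \cite{KM,NB,LRW}, which describe large networks over a fixed horizon. Benjamini, Chan, O'Donnell, Tamuz and Tan \cite{BCOTT} proved that majority dynamics has eventual period two on unimodular graphs. For sparse random graphs they deduce that most agents have period two at a large fixed time, but their argument does not show that this lasts. Cooley, Lee and Ravelomanana \cite{CLR} proved fast convergence of message passing with a finite alphabet, assuming a stable limit. Our Lemma \ref{lem:repair} uses their idea that late changes form a subcritical branching process. It combines this with a first-moment planting argument in the spirit of \cite{AC}. Finally, our periodicity theorem is a counterpart, for random networks, of the generic convergence to cycles of smooth strongly monotone maps \cite{PT}. That theory is not used here.

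In summary, under Assumption (A) we prove (a) the all-time bound \eqref{main} (Theorem \ref{thm:main}); (b) near-periodicity at generic seeds (Theorem \ref{thm:periodic}); and (c) at those seeds, approximation by $y(t,\xi)$ itself, uniformly in time, for undirected threshold networks and for the directed LTM with stubborn agents (Theorem \ref{thm:special}). The main new step is Proposition \ref{prop:tree}. It turns an approximate recurrence of the dynamics on the limiting tree into an exact periodic upper bound, at the price of a small increase of the seed.

Section \ref{sec:model} defines the model. Section \ref{sec:rec} introduces the recursion and its periodic versions. Section \ref{sec:approx} proves the results, first on the tree and then on finite networks. Section \ref{sec:ex} gives examples that delimit them.

\textbf{Notational conventions.} We write $\N=\{0,1,\dots\}$. Vectors and functions are ordered entry-wise, and \emph{monotone} means non-decreasing. For laws on a partially ordered set, $\mu\preceq\nu$ means that $\mu(h)\le\nu(h)$ for all bounded monotone measurable $h$. A monotone function of independent arguments preserves this order, as one sees by changing one argument at a time. We use Russo's formula and the Efron--Stein, Azuma and Chernoff inequalities in their standard forms \cite{BLM}.

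\section{The Linear Threshold Model and other monotone dynamics}\label{sec:model}

Let $\mc C$ be a finite set of link \emph{classes} with an involution $c\mapsto\bar c$, and let $\mc W$ be a countable set of \emph{types}. A type $w$ has $k_w$ ports, a class $c_{w,j}$ for each port $j$, and a monotone rule $f_w:\{0,1\}\times\{0,1\}^{k_w}\to\{0,1\}$. A \emph{stub} is a port of a particular agent. A network consists of $n$ typed agents and a pairing of their stubs that joins class $c$ to class $\bar c$. If agent $i$ has type $w$ and initial state $\sigma_i$, and its ports lead to agents $i_1,\dots,i_{k_w}$, then
\begin{equation}\label{dyn}
Z_i(0)=\sigma_i\,,\qquad Z_i(t+1)=f_w\big(Z_i(t);Z_{i_1}(t),\dots,Z_{i_{k_w}}(t)\big)\,.
\end{equation}
For a set $B$ of agents, a \emph{$B$-trajectory} is a sequence $Z(t)\in\{0,1\}^n$ that satisfies \eqref{dyn} for all $i\notin B$. The agents in $B$ behave arbitrarily. We put $z(t)=\frac1n\sum_iZ_i(t)$.

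The \emph{statistics} are a probability vector $(p_w)$ with positive entries such that
\begin{equation}\label{lc}
l_c:=\sum_wp_w\,|\{j:c_{w,j}=c\}|\qquad\text{satisfies}\qquad 0<l_c=l_{\bar c}<\infty\,.
\end{equation}
We fix type assignments for which a pairing exists and, as $n\to\infty$, the fraction of type-$w$ agents tends to $p_w$ and the number of class-$c$ stubs divided by $n$ tends to $l_c$. In the \emph{configuration model} the pairing is uniform. Independently of it and of each other, type-$w$ agents start in state $1$ with probability $\xi_w$. The vector $\xi$ is a \emph{seed} if $\inf_w\xi_w>0$ and $\sup_w\xi_w<1$. We write $\xi+h$ for the vector $(\xi_w+h)$, and always take $|h|$ small enough for it to be a seed.

The LTM on a mixed network has three classes. A one-way link joins an \emph{out} stub of the observer to an \emph{in} stub of the observed agent, and a mutual link joins two \emph{mutual} stubs. The rule returns $1$ when at least $r_w$ of the arguments at out and mutual ports equal $1$. Communities are modeled by splitting classes. An agent is \emph{stubborn} if its rule returns its own state. We single out two families.
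\begin{itemize}
\item In an \emph{undirected threshold network}, every rule is the indicator of $a_wz+u_1+\dots+u_{k_w}\ge r_w$, where $z$ is the agent's own state and $a_w,r_w$ are integers with $0\le a_w\le k_w+1$ and $0\le r_w\le a_w+k_w+1$. This includes the undirected LTM, its progressive version, stubborn agents, and majority dynamics in which ties leave the state unchanged.
\item In the \emph{directed LTM with stubborn agents}, the only classes are in and out, and each agent either follows the LTM rule or is stubborn.
\end{itemize}

A class $c$ is \emph{silent} if no rule depends on its arguments at ports of class $\bar c$. An agent exerts no influence through such a stub. In the LTM, the class out is silent. An \emph{anchor} for $c$ is a finite tree $S$ of typed agents, with a distinguished unpaired stub of class $c$, that has the following property. For $b=0$ and for $b=1$, the rule of each agent of $S$ returns $b$ whenever that agent and its neighbors in $S$ are in state $b$.

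\medskip\noindent\textbf{Assumption (A).} \emph{Every class that is not silent has an anchor.}\medskip

This is assumed from now on. A single stubborn agent is an anchor for the classes of all its ports. The plain LTM has anchors too. Suppose that there are \emph{followers}, with one mutual link, no out-link and threshold $1$. Suppose also that some type has $\kappa$ mutual links, $k$ out-links and threshold $k+2\le r\le\kappa-1$. Such an agent with $\kappa-1$ followers is an anchor for the class mutual, and also for the class in if it has an in-link. In particular, the undirected LTM satisfies (A) if there are followers and some type of degree $\kappa$ has $2\le r\le\kappa-1$. The same anchor works for majority dynamics with Poisson degrees.

The local limit of the model is the following two-stage branching process. A \emph{half-tree} of class $c$ has a root whose type $w$ and parent port $j$ have law $q_c(w,j)=p_w/l_c$ on the pairs with $c_{w,j}=c$. At every other port $i$ hangs an independent half-tree of class $\bar c_{w,i}$. The tree $\mc T$ has a root $o$ whose type has law $p$, with independent half-trees at all its ports. Initial states are drawn as above. We use three standard facts.
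\begin{itemize}
\item[(F1)] \emph{Mass transport} \cite{AL}. For every nonnegative, isomorphism-invariant function $g$, one has $\E\sum_vg(\mc T,o,v)=\E\sum_vg(\mc T,v,o)$.
\item[(F2)] Take a finite tree $S$ with prescribed types and initial states, hang independent half-trees from its unpaired stubs, and root the result at any vertex of $S$. By construction, this is $\mc T$ conditioned on an event of positive probability.
\item[(F3)] Suppose that there are finitely many types. For all $R$ and $\eta>0$ there are $\delta,\beta>0$ with the following property. If $n$ is large and all type counts are within $\delta n$ of $np_w$, then, with probability at least $1-e^{-\beta n}$, the number of agents with any given depth-$R$ neighborhood is within $\eta n$ of the value predicted by $\mc T$. This is the usual coupling and martingale argument, as in \cite[Lemma 5 and Proposition 3]{CRF}.
\end{itemize}

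Exchanging the states $0$ and $1$ gives a \emph{dual} model with seed $1-\xi$. It is again monotone and satisfies (A), and both special families are closed under duality. It will therefore suffice to prove upper bounds.

\section{Recursive equations for responses}\label{sec:rec}

Across a mutual link, the state of a subtree depends on what its parent does. The recursion must therefore describe how the subtree responds to each behavior of the parent. We define it both in ordinary time and in a time set that closes up into a cycle.

\subsection{The recursion}

A \emph{time set} $\TT$ is either $\N$, with successor $\tau^+=\tau+1$, or a \emph{lasso} $\LL=\{0,\dots,T+P-1\}$ with transient $T\ge0$ and period $P\ge1$. On a lasso $\tau^+=\tau+1$, except that $(T+P-1)^+=T$. For $t\in\N$, let $[t]\in\TT$ be the $t$-th successor of $0$.

A \emph{signal} is an element of $\{0,1\}^\TT$. A \emph{response} is a monotone map $u\mapsto m[u]$ from signals to signals. When $\TT=\N$ we require $m[u](t)$ to depend only on $u(0),\dots,u(t-1)$. The constant responses $0$ and $1$ are denoted by $\bot$ and $\top$. On a lasso, the responses form a finite lattice.

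Given a type $w$, a state $\sigma$ and responses $m_1,\dots,m_{k_w}$, let $G_{w,\sigma}(m_1,\dots,m_{k_w})$ be the least signal $z$ such that
\begin{equation}\label{super}
z(0)\ge\sigma\,,\qquad z(\tau^+)\ge f_w\big(z(\tau);m_1[z](\tau),\dots,m_{k_w}[z](\tau)\big)\quad\text{for all }\tau\in\TT\,.
\end{equation}
It exists because $z\equiv1$ is a solution and every infimum of solutions is a solution. When $\TT=\N$ it satisfies \eqref{super} with equality. For a port $j$, let $F_{w,\sigma,j}((m_i)_{i\ne j})$ be the response whose value at $u$ is $G_{w,\sigma}$ evaluated with the constant response $u$ in place of $m_j$. Both $F$ and $G$ are monotone in $\sigma$ and in the $m_i$.

Consider a tree with given responses at its unpaired stubs. A \emph{supersolution} is a family of signals, one for each vertex, that satisfies \eqref{super} with the neighbor's signal in place of $m_j[z]$ at each paired port. On a finite tree, the root signal of the least supersolution is obtained by applying $F$ from the leaves upwards and $G$ at the root. This follows by induction: for a fixed signal of the parent, replacing the signals on a subtree by its least supersolution only relaxes the parent's constraints.

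For a vector $\mu=(\mu_c)$ of laws on responses, let $\Phi_\xi(\mu)_c$ be the law of $F_{w,\sigma,j}((m_i)_{i\ne j})$. Here $(w,j)$ has law $q_c$ and, given $(w,j)$, the state $\sigma$ is Bernoulli$(\xi_w)$ and $m_i$ has law $\mu_{\bar c_{w,i}}$, all independently. The recursion is
\begin{equation}\label{rec}
\mu^{(0)}_c=\delta_\bot\,,\qquad \mu^{(N+1)}=\Phi_\xi(\mu^{(N)})\,.
\end{equation}
Thus $\mu^{(N)}_c$ is the law of the response of a half-tree whose depth-$N$ vertices are replaced by $\bot$. These responses increase with $N$. On a lasso they are eventually constant. On $\N$, their values up to time $t$ are constant for $N>t$. Hence \eqref{rec} converges to a fixed point $\mu^\xi$ of $\Phi_\xi$. Its output is
\[
y_\TT(t,\xi)=\P\big(G_{w,\sigma}(m_1,\dots,m_{k_w})([t])=1\big)\,,
\]
where now $w$ has law $p$ and $m_i$ has law $\mu^\xi_{\bar c_{w,i}}$. The output is monotone in $\xi$.

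We write $y=y_\N$. Then $y(t,\xi)=\P(Z_o(t)=1)$ for the dynamics \eqref{dyn} on $\mc T$, and $y(t,\xi+h)$ is continuous in $h$. For the directed LTM this is the output of \eqref{scalar}. For a lasso, \eqref{rec} is a finite-dimensional recursion and $y_\LL(t,\xi)$ has period $P$ for $t\ge T$. A supersolution dominates the trajectory, and the least one coincides with it before time $T$. Hence
\begin{equation}\label{yL}
y(t,\xi)\le y_\LL(t,\xi)\quad\text{for all }t\,,\qquad\text{with equality for }t<T\,.
\end{equation}

\subsection{Rare errors are outweighed by a larger seed}

We may give the vertices additional independent, identically distributed marks. A \emph{flagging rule} decides whether a vertex is flagged by looking only at the marked half-tree rooted there. It has \emph{rate at most $\alpha$} if, for each class, the root of a half-tree is flagged with probability at most $\alpha$. Assign $\bot$ to the vertices at depth $N$ of a half-tree of class $c$. Going upwards, assign $\top$ to flagged vertices and apply $F$ at the others. Let $\nu_c^{(N)}$ be the law of the resulting response at the root.

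\begin{lemma}\label{lem:dom}
For every seed $\xi$ and $\eps>0$ there is $\alpha>0$ with the following property. For every time set and every flagging rule of rate at most $\alpha$ at seed $\xi$, one has $\nu_c^{(N)}\preceq\mu_c^{\xi+\eps}$ for all $N$ and all classes $c$ that are not silent.
\end{lemma}

\begin{proof}
Choose an anchor for each such class, and let $R$ exceed their sizes. Since $\nu^{(N)}$ increases with $N$, it suffices to pass from $N$ to $N+R$. Responses of silent classes have no effect on $F$.

Generate the first $R$ levels of a half-tree, with monotonically coupled initial states for $\xi$ and $\xi+\eps$. Place independent responses with laws $\mu^{\xi+\eps}$ at depth $R$ and apply $F$ without flags. This gives responses $M\le M'$ at the root, and $M'$ has law $\mu_c^{\xi+\eps}$.

With probability at least some $\gamma>0$, which does not depend on the time set, the half-tree begins with the anchor, and its agents all start at $0$ for $\xi$ and all start at $1$ for $\xi+\eps$. In the first case there is a supersolution that vanishes on the anchor, whatever the parent does. In the second case every supersolution equals $1$ on the anchor. So $M=\bot$ and $M'=\top$ on this event. For bounded monotone $h$ it follows that
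\[
\E h(M)\le\mu_c^{\xi+\eps}(h)-\gamma\,(h(\top)-h(\bot))\,.
\]
Let $N_d$ be the number of vertices at depth $d$. Some vertex of the first $R$ levels is flagged with probability at most $\sum_{d<R}\E\min(1,\alpha N_d)$. This is at most $\gamma$ when $\alpha$ is small. Given the first $R$ levels, the responses at depth $R$ in the construction of $\nu^{(N+R)}$ are independent with laws $\nu^{(N)}$. The induction hypothesis now gives
\[
\nu_c^{(N+R)}(h)\le\E h(M)+\gamma\,(h(\top)-h(\bot))\le\mu_c^{\xi+\eps}(h)\,.\qedhere
\]
\end{proof}

\section{Approximation results for all times}\label{sec:approx}

The proof of \eqref{main} has two halves. On the branching process, we find a lasso whose output is bounded by $y$ at a slightly larger seed. On the configuration model, we show that the output of any lasso, at a slightly larger seed, bounds the dynamics forever.

\subsection{The dynamics on the branching process}

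For a half-tree, let $D(t)$ be the set of vertices whose state at time $t$ is different when the parent is held at $0$ and when it is held at $1$. By monotonicity, the states outside $D(t)$ are the same for every behavior of the parent. The next lemma shows that the configuration nearly recurs. The underlying idea, that bounded total influence forces approximate dependence on few variables, goes back to Friedgut \cite{Fri}.

\begin{lemma}\label{lem:recur}
For every seed $\xi$ and $\eps>0$ there are $h\in(0,\eps)$, a constant $C$, and a sequence of pairs of times $T<T'$ such that, at seed $\xi+h$:
\begin{enumerate}
\item[(i)] $\E|D(T)|+\E|D(T')|\le C$ for half-trees of every class;
\item[(ii)] for each $R$, the probability that some vertex within distance $R$ of the root has different states at times $T$ and $T'$ tends to $0$ along the sequence. This holds in $\mc T$, and in half-trees whose parent is held at $0$.
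\end{enumerate}
One can take $T'=T+2$ for undirected threshold networks, and $T'=T+1$ for the directed LTM with stubborn agents.
\end{lemma}

\begin{proof}
Let $\chi(t)$ be the expected number of vertices $v$ of $\mc T$ such that flipping $\sigma_v$ changes $Z_o(t)$, at seed $\xi+h$. Russo's formula, applied conditionally on the typed tree, gives
\begin{equation}\label{russo}
\int_0^\eps\chi(t)\,dh=y(t,\xi+\eps)-y(t,\xi)\le1\,.
\end{equation}
By Fatou's lemma we can fix $h$ such that $\chi$ is bounded on an infinite set of times, which we call good. Constants below do not depend on $t$.

By (F1), $\chi(t)$ is also the expected number of states at time $t$ that change when $\sigma_o$ is flipped. Consider a half-tree of class $\bar c$. If $c$ is silent, then $D(t)$ is empty. Otherwise, hang the half-tree from the distinguished stub of an anchor for $c$, and hang independent half-trees from the anchor's other unpaired stubs. Start the anchor in state $0$ and flip its initial states one at a time. The parent of our half-tree is constantly $0$ before the first flip and constantly $1$ after the last. By (F2), each flip changes at most a constant times $\chi(t)$ states in expectation. Therefore
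\begin{equation}\label{damage}
\E|D(t)|\le C_1\chi(t)\,,
\end{equation}
which gives (i) for all good times.

Call $v\ne o$ \emph{pivotal} if $Z_o(t)$ is different when $v$ is held at $0$ and when it is held at $1$. This says that $o$ belongs to the set $D(t)$ of one of the half-trees hanging from $v$. By (F1), \eqref{lc} and \eqref{damage}, the expected number of pivotal vertices is at most $C_2\chi(t)$.

Let $\mc F_R$ be generated by the types and initial states at depths less than $R$. Given $\mc F_R$, the half-trees rooted at depth $R$ are independent, and resampling one of them can change $Z_o(t)$ only if its root is pivotal. By the Efron--Stein inequality, $\E\operatorname{Var}(Z_o(t)\mid\mc F_R)$ is at most the expected number of pivotal vertices at depth $R$. This expected variance is non-increasing in $R$. Summing over depths $1,\dots,R$ gives
\begin{equation}\label{ES}
\E\operatorname{Var}(Z_o(t)\mid\mc F_R)\le C_2\chi(t)/R\,.
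\end{equation}
Since $\mc F_R$ is generated by a countable partition, the $\mc F_R$-measurable variables with values in $[0,1]$ form a compact subset of $L^2$. By \eqref{ES}, the set $\{Z_o(t):t\text{ good}\}$ is therefore totally bounded in $L^2$. So there is a sequence of pairs of good times $T<T'$ along which
\begin{equation}\label{near}
\P\big(Z_o(T)\ne Z_o(T')\big)\to0\,.
\end{equation}
By (F1), for every $N$ the probability in (ii) for $\mc T$ is at most $N$ times the probability in \eqref{near}, plus the probability that the ball of radius $2R$ around $o$ has more than $N$ vertices. This proves (ii) for $\mc T$. For half-trees it follows from (F2). We attach an anchor in state $0$, or an arbitrary parent if the parent's stub is silent.

For the last claim, fix $P\in\{1,2\}$. Fatou's lemma applied to $\chi(t)+\chi(t+P)$ gives $h$ and pairs of good times $T$, $T'=T+P$ with $T\to\infty$. It remains to check \eqref{near} for them.

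For an undirected threshold network we use the energy argument of \cite{GO,BCOTT}. Let $r_o$ be the threshold of $o$, let $S_o(t)$ be the sum that $o$ compares with it at time $t$, and put
\[
\mc E(t)=\E\big[(r_o-\tfrac12)(Z_o(t)+Z_o(t+1))-Z_o(t+1)S_o(t)\big]\,.
\]
This is bounded because the mean degree is finite. By (F1), $\E[Z_o(t+1)S_o(t)]=\E[Z_o(t)S_o(t+1)]$. Hence
\[
\mc E(t)-\mc E(t+1)=\E\big[(Z_o(t+2)-Z_o(t))(S_o(t+1)-r_o+\tfrac12)\big]\ge\tfrac12\P\big(Z_o(t+2)\ne Z_o(t)\big)\,,
\]
and \eqref{near} follows.

In the directed case, the probability $x(t)$ that an observed agent is in state $1$ obeys a monotone scalar recursion, so it converges. Given $\mc F_R$, and for $t\ge R$, the state $Z_o(t)$ is a fixed function of finitely many independent Bernoulli$(x(t-R))$ variables. Thus $\E[Z_o(t)\mid\mc F_R]$ converges as $t\to\infty$, and \eqref{near} follows from \eqref{ES}.
\end{proof}

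If we held at $1$, from time $T$ on, every vertex that fails to recur, the dynamics would increase from one period to the next. It would then converge to a periodic upper bound. However, Lemma \ref{lem:dom} does not bound the cost of doing so, because the failure of a vertex to recur also depends on its ancestors. We therefore charge each failure to the ancestor that causes it. Distant failures could make this charge too frequent, and we shield them by random cuts.

\begin{proposition}\label{prop:tree}
For every seed $\xi$ and $\eps>0$ there is a lasso $\LL$ such that
\[
y_\LL(t,\xi)\le y(t,\xi+\eps)+\eps\qquad\text{for all large }t\,.
\]
Its period can be taken to be $2$ for undirected threshold networks, and $1$ for the directed LTM with stubborn agents.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:recur} with $\eps/2$ and work at the resulting seed $\xi'=\xi+h$. Let $\alpha\le\eps/2$ be given by Lemma \ref{lem:dom} for $\xi'$ and $\eps/2$. Mark every vertex as \emph{cut}, independently with probability $s=\alpha/3$. The cuts have no effect on the dynamics. Let $T<T'$ be a pair from the sequence, to be chosen below.

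\emph{The flags.} For $v\ne o$, run the dynamics on the half-tree rooted at $v$ with its parent held at $0$. Let $E_v$ be the set of its vertices whose states at times $T$ and $T'$ differ. Define $E_o$ in the same way from the dynamics $Z$ on $\mc T$. Flag $v$ if it is cut, or if there is $x\in E_v$ such that
\begin{itemize}
\item no vertex on the path from $v$ to $x$ is cut, and
\item either $x=v$, or $x\notin E_{v'}$, where $v'$ is the child of $v$ on that path.
\end{itemize}
On the vertices $v\ne o$ this is a flagging rule.

If $x\in E_v\setminus E_{v'}$ lies in the half-tree of $v'$, then it belongs to the set $D(T)\cup D(T')$ of that half-tree. A path longer than $R$ avoids all cuts with probability at most $(1-s)^R$. Writing $k$ for the degree of $v$, Lemma \ref{lem:recur}(i) gives
\[
\P(v\text{ is flagged})\le s+\E\min\big(1,\,kC(1-s)^R\big)+\P(E_v\text{ has a vertex within distance }R\text{ of }v)\,.
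\]
Choose $R$ so that the second term is at most $\alpha/3$. Then use Lemma \ref{lem:recur}(ii) to choose $T<T'$ so that the third is at most $\alpha/3$. We can do this for $o$ and for all classes at once. Let $\LL$ have transient $T$ and period $P=T'-T$.

\emph{A periodic supersolution.} Let $\mc K$ be the set of vertices $x$ such that no vertex on the path from $o$ to $x$, endpoints included, is flagged. If $x\in\mc K$, then $x\notin E_x$. Going up the path, $x\notin E_v$ for every ancestor $v$. Hence
\begin{equation}\label{recurK}
Z_x(T)=Z_x(T')\qquad\text{for all }x\in\mc K\,.
\end{equation}
Let $Z^+$ be the dynamics on $\mc T$ in which flagged vertices are held at $1$ from time $T$ on. Then $Z^+\ge Z$, and \eqref{recurK} gives $Z^+(T')\ge Z(T')=Z(T)=Z^+(T)$ on $\mc K$. All vertices outside $\mc K$ that are adjacent to it are flagged. By induction, $Z^+(t+P)\ge Z^+(t)$ on $\mc K$ for all $t\ge T$.

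Define signals $X_x$ on $\LL$ as follows. For $\tau<T$, let $X_x(\tau)=Z_x(\tau)$. For $\tau\ge T$, let $X_x(\tau)=\lim_jZ^+_x(\tau+jP)$ if $x\in\mc K$, and $X_x(\tau)=1$ otherwise. We have $X(T)\ge Z(T)$, and on $\mc K$ the limits satisfy the update rule around the cycle. So $X$ is a supersolution on $\mc T$. It remains one when the vertices at any given depth are replaced by $\bot$. Therefore, for $t\ge T$,
\begin{equation}\label{A1}
y_\LL(t,\xi)\le y_\LL(t,\xi')\le\P\big(X_o([t])=1\big)=\lim_{j\to\infty}\P\big(Z_o^+(t+jP)=1\big)\,.
\end{equation}

\emph{Its cost.} Holding the flagged vertices at $1$ from time $0$ can only increase $Z^+$. By Lemma \ref{lem:dom} with $\TT=\N$ and $N>t$, applied to the half-trees at the root,
\begin{equation}\label{A2}
\P\big(Z_o^+(t)=1\big)\le\P(o\text{ is flagged})+y(t,\xi'+\eps/2)\le y(t,\xi+\eps)+\eps/2\,.
\end{equation}
There are only $P$ residue classes. So, for all large $t$, the limit in \eqref{A1} exceeds the left side of \eqref{A2} by at most $\eps/2$.
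\end{proof}

\subsection{The dynamics on the configuration model}

Fix a lasso. A \emph{labeling} $\lambda$ of a finite network assigns a response to every stub. An agent \emph{sends} the labels of its own stubs and \emph{receives} those of their partners. The next lemma shows that a labeling can certify a bound for all times. The network may have cycles, loops and parallel links.

\begin{lemma}\label{lem:cert}
Suppose that the agents of $B$ send $\top$ at every port. Suppose that every other agent $i$, of type $w$ and receiving $(m_j)$, sends at each port $j$ a label at least $F_{w,\sigma_i,j}((m_{j'})_{j'\ne j})$. Then every $B$-trajectory satisfies
\[
Z_i(t)\le G_{w,\sigma_i}(m_1,\dots,m_{k_w})([t])\qquad\text{for all }i\notin B,\ t\ge0\,.
\]
\end{lemma}

\begin{proof}
Let $S_i^t$ be the indicator of the set $\{[t']:t'\le t,\ Z_i(t')=1\}$, and let $S_i^{-1}=0$. We show by induction on $t$ that, whenever a stub $e$ of $i$ is paired with a stub of $i'$,
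\begin{equation}\label{cert}
S_i^t\le\lambda_e[S_{i'}^{t-1}]\,.
\end{equation}
This is clear for $i\in B$. Otherwise, let $j$ be the port of $e$ and put $z=F_{w,\sigma_i,j}((m_{j'})_{j'\neq j})[S_{i'}^{t-1}]$. Then $S_i^0\le z$. Suppose that $S_i^{t'}\le z$ for some $t'<t$. By \eqref{cert} at time $t'$, the state at time $t'$ of the neighbor at a port $j'\ne j$ is at most $m_{j'}[z]([t'])$. Also $Z_{i'}(t')\le S_{i'}^{t-1}([t'])$. So \eqref{super} gives $S_i^{t'+1}\le z$. It follows that $S_i^t\le z$, which proves \eqref{cert}. The same induction on $t'$, with $z=G_{w,\sigma_i}(m_1,\dots,m_{k_w})$ and \eqref{cert} used at all ports, proves the lemma.
\end{proof}

We construct such labelings in an abstract setting. A \emph{message system} has a finite lattice $\mc A$ of labels, with least and greatest elements $\bot$ and $\top$. It has finitely many types, with weights $p_w\ge0$ that satisfy \eqref{lc} but need not sum to one. For each type $w$ and port $j$, it has a monotone function $g_{w,j}$ of the labels received at the other ports. Let $\pi=(\pi_c)$ be the limit of \eqref{rec} with $g$ in place of $F$.

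A \emph{change} is a triple $(c,m,m')$ with $\pi_c(m)>0$ and $m<m'$. For a vector $\Lambda$ indexed by changes, put
\[
(\mc L\Lambda)(c,x,x')=\sum_{(w,i)}q_c(w,i)\sum_{j\ne i}\sum_{m,m'}\Lambda(\bar c_{w,j},m,m')\,\P\big(g_{w,i}|_{m_j=m}=x,\ g_{w,i}|_{m_j=m'}=x'\big)\,.
\]
The remaining arguments $m_{j'}$ are independent with laws $\pi_{\bar c_{w,j'}}$, and are the same in both evaluations. The system is \emph{stable} if some $\Lambda$ with positive entries satisfies $\mc L\Lambda<\Lambda$ in every entry.

The \emph{$s$-perturbation} of a system gives each agent a \emph{bonus} $a\in\mc A$. This is the join of a Poisson$(s)$ number of independent uniform labels, and is $\bot$ if that number is zero. The bonus becomes part of the type, and $g_{w,j}$ is replaced by $g_{w,j}\vee a$.

\begin{lemma}\label{lem:stable}
The $s$-perturbation of any message system is stable for almost every $s>0$.
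\end{lemma}

\begin{proof}
Let $\pi^s$ be the limit law of the $s$-perturbation, and let $\operatorname{ht}(m)$ be the number of labels below $m$. The functions $s\mapsto\pi_c^s(\operatorname{ht})$ are monotone. Fix $s$ at which they are all differentiable.

Couple the perturbations at $s$ and $s+h$ by joining a Poisson$(h)$ number of further labels to each bonus. The limiting labels $M\le M'$ at the root of a half-tree of class $c$ satisfy
\[
\P(M\ne M')\le\pi_c^{s+h}(\operatorname{ht})-\pi_c^s(\operatorname{ht})=O(h)\,.
\]
Hence, along a sequence $h\to0$, the quantities $h^{-1}\P(M=m,M'=m')$ converge to finite limits $\Lambda(c,m,m')$.

A change at the root can arise in at least two disjoint ways. In the first, the root gets no further label and exactly one child's label changes. In the second, the root gets exactly one further label, equal to $m'$, and no child's label changes. Dividing their probabilities by $h$ and passing to the limit gives
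\[
\Lambda(c,m,m')\ge(\mc L\Lambda)(c,m,m')+\pi^s_c(m)/|\mc A|\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:repair}
For every stable message system and $\eta>0$ there are $\delta,\beta>0$ with the following property. Let $n$ be large, let all type counts be within $\delta n$ of $np_w$, and let the pairing be uniform. Then, with probability at least $1-e^{-\beta n}$, every set $B$ of at most $\delta n$ agents admits a labeling such that:
\begin{enumerate}
\item[(i)] the agents of $B$ send $\top$, and every agent sends at each port $j$ at least $g_{w,j}$ of the labels it receives;
\item[(ii)] for all $w$ and $(m_j)$, at most $np_w\prod_j\pi_{\bar c_{w,j}}(m_j)+\eta n$ agents of type $w$ receive $(m_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta$ be the maximum degree. We use two small parameters $0<\theta\le\rho\le\eta/3$, choosing $\rho$ first. Constants denoted by $C$ depend only on the message system.

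\emph{Step 1: typical decorations.} A \emph{decoration} assigns a sent and a received label to every stub, without reference to a pairing. The \emph{kind} of a stub is the triple $(c,m,b)$ of its class, sent label and received label. A pairing \emph{fits} the decoration if it joins kind $(c,m,b)$ to kind $(\bar c,b,m)$.

The \emph{star} of an agent consists of its type and all the labels on its stubs. A star with received labels $(m_j)$ has \emph{weight} $p_w\prod_j\pi_{\bar c_{w,j}}(m_j)$ if its sent labels are those given by $g$, and weight $0$ otherwise. Since $\pi$ is a fixed point and $g_{w,j}$ ignores port $j$, the resulting weight of the kind $(c,m,b)$ is $l_c\pi_c(m)\pi_{\bar c}(b)$. A decoration is \emph{typical} if its star counts are within $\theta n$, in $\ell^1$, of $n$ times the weights.

Start with all labels equal to $\bot$ and apply $g$ for a large fixed number of rounds. On the tree, the labels around the root are eventually constant. So by (F3), if $\delta$ is small in terms of $\theta$, the result is a typical decoration that the pairing fits, except with exponentially small probability.

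Write $H$ for entropy, and $o_\theta(1)$ for quantities that vanish as $n\to\infty$ and then $\theta\to0$. Counting multinomial coefficients shows that the number of typical decorations is at most
\[
\exp\Big(n\sum_cl_cH(\pi_c)+n\,o_\theta(1)\Big)\,.
\]
Suppose that a decoration has $N_c$ stubs of class $c$, of which $N_{c,m,b}$ have kind $(c,m,b)$. The probability that the pairing fits it is either zero or, up to a factor polynomial in $n$, equal to $\prod_c\big(\prod_{m,b}N_{c,m,b}!/N_c!\big)^{1/2}$. For a typical decoration this is at most
\[
\exp\Big(-\frac n2\sum_cl_c\big(H(\pi_c)+H(\pi_{\bar c})\big)+n\,o_\theta(1)\Big)\,.
\]
The leading terms cancel because $l_c=l_{\bar c}$. There are $e^{n\,o_\theta(1)}$ sets of at most $\theta n$ agents. Hence the expected number of pairs formed by such a set $B$ and a typical decoration that the pairing fits is at most $e^{n\,o_\theta(1)}$.

\emph{Step 2: repairing a decoration.} Fix a typical decoration and a set $B$, and condition on the event that the pairing fits. We can reveal the pairing one pair at a time. The partner of a stub is then uniform among the other unrevealed stubs of the matching kind. Kinds always refer to the original decoration.

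At first, the agents of $B$ and those whose star has weight $0$ are \emph{saturated}, and all others are \emph{fresh}. At most $2\theta n$ agents are saturated. Saturated agents send $\top$ at all ports. As long as a saturated agent has an unrevealed stub, we start an \emph{episode} with that stub as the only \emph{pending} one. In each step of the episode we take a pending stub and reveal its partner, which belongs to some agent $v$.
\begin{itemize}
\item If $v$ is fresh, it joins the episode and is no longer fresh. It recomputes the labels at its other ports from the label it now receives. The stubs whose labels increase become pending.
\item If $v$ is not fresh, there is a \emph{collision}. We saturate all agents that joined the current episode, and all those of the episode that $v$ joined, if any. The current episode ends.
\end{itemize}
An episode also ends when no stub is pending.

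When the procedure terminates, every stub whose label was raised has been revealed. So a fresh agent receives its original labels. An unsaturated member of an episode receives its original labels except at the port through which it joined, and it has recomputed accordingly. Hence (i) holds. If fewer than $\rho n$ pairs have been revealed, then (ii) holds as well.

\emph{Step 3: the repair is short.} Stop the procedure if $\rho n$ pairs have been revealed. A stub whose kind has weight $0$ belongs to an initially saturated agent, and so does its partner. An episode started there has one step and saturates nobody, and we do not count it as a collision. Every other kind has at least $n/C$ stubs, of which at most $C\rho n$ belong to agents that are not fresh. So each step is a collision with conditional probability at most $C\rho$.

Describe a pending stub of kind $(c,m,b)$, whose label was raised to $m'>m$, by $(c,m,m',b)$. Let $K$ be the mean matrix of the pending stubs it creates when its partner is drawn in proportion to the weights. That is, the partner's type and port $(w,j)$ have law $q_{\bar c}$, its other received labels are independent with laws $\pi$, and all this is conditioned on $g_{w,j}=b$. That event has probability $\pi_{\bar c}(b)$.

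Let $\Lambda$ be as in the definition of stability, and consider the positive row vector
\[
V(c,m,m',b)=l_c\,\Lambda(c,m,m')\,\pi_{\bar c}(b)\,.
\]
In the product $VK$, the sum over $b$ removes the conditioning. The label received at a port $i\ne j$ is then independent of the change sent through that port. Moreover, $l_cq_{\bar c}(w,j)=p_w=l_dq_d(w,i)$ for $d=c_{w,i}$. Therefore
\[
(VK)(d,x,x',b)=l_d\,(\mc L\Lambda)(d,x,x')\,\pi_{\bar d}(b)<V(d,x,x',b)\,.
\]
So $K$ has spectral radius less than $1$.

Before the procedure is stopped, the true conditional mean matrix is at most $(1+C\rho)K$. Give pending stubs the values $U=2(I-K)^{-1}\mathbf 1$. For small $\rho$ we have $(1+C\rho)KU\le U-\mathbf 1$. During an episode, the total value of the pending stubs thus has bounded increments and conditional drift at most $-1$. An episode whose first stub already had label $\top$ lasts one step. By Azuma's inequality, the lengths of the episodes are dominated by independent copies $X_1,X_2,\dots$ of a variable $X\ge1$ with exponential tail. The law of $X$ does not depend on $\rho$ or $\theta$.

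Fix $L$ with $\E[X;X>L]\le1/(8\Delta)$. Put $J=\lfloor\rho n/(2\E X)\rfloor$, and also stop the procedure after $J$ episodes. By Chernoff bounds there is $\beta_1>0$, depending on $\rho$ but not on $\theta$, such that with probability at least $1-e^{-\beta_1n}$,
\[
\sum_{j\le J}X_j<\rho n\,,\qquad\sum_{j\le J}X_j\mathbf 1_{\{X_j>L\}}\le\frac J{4\Delta}\,,\qquad\text{and there are at most }2C\rho^2n\text{ collisions.}
\]
Each collision saturates at most two episodes. The number of saturated agents is then at most
\[
2\theta n+4LC\rho^2n+\frac J{4\Delta}<\frac J\Delta\,,
\]
provided that $\rho$ is small and $\theta$ is small in terms of $\rho$. Different episodes start at different stubs of saturated agents, so there are fewer than $J$ of them. Neither stopping rule applies, and the repair terminates with fewer than $\rho n$ pairs revealed.

\emph{Step 4: conclusion.} By Steps 1 and 3, the probability that the repair fails for some $B$ and some typical decoration that the pairing fits is at most $e^{n\,o_\theta(1)-\beta_1n}$. Choose $\theta$ so that this is exponentially small, and then choose $\delta\le\theta$ as in Step 1.
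\end{proof}

For a lasso and a set $B$, let $\ov z_B(t)$ be the fraction of agents $i$ such that $Z_i(t')=1$ for \emph{some} $B$-trajectory and \emph{some} $t'$ with $[t']=[t]$. Define $\ul z_B(t)$ in the same way, with \emph{every} in both places. Every $B$-trajectory satisfies $\ul z_B(t)\le z(t)\le\ov z_B(t)$.

\begin{proposition}\label{prop:graph}
For every lasso $\LL$, seed $\xi$ and $\eps>0$ there are $\delta,\beta>0$ such that, for large $n$, with probability at least $1-e^{-\beta n}$,
\[
\ov z_B(t)\le y_\LL(t,\xi+\eps)+\eps\qquad\text{for all }t\ge0\text{ and all }B\text{ with }|B|\le\delta n\,.
\]
\end{proposition}

\begin{proof}
Let $\alpha$ be given by Lemma \ref{lem:dom}. Choose a finite set $\mc W_0$ of types whose complement has $p$-probability at most $\eps/3$, and $q_c$-probability at most $\alpha/2$ for every $c$.

Define a message system whose labels are the responses on $\LL$. An agent with type in $\mc W_0$ has its initial state included in its type, and uses $F$. Every other agent is split into one-port agents that send $\top$, which does not affect the pairing. By Lemma \ref{lem:stable}, some $s$-perturbation with $0<s<\alpha/2$ is stable. Let $\pi$ be its limit law.

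Flag a vertex of the tree if its type is outside $\mc W_0$ or its bonus is not $\bot$. This rule has rate at most $\alpha$. By Lemma \ref{lem:dom}, $\pi_c\preceq\mu_c^{\xi+\eps}$ for all classes that are not silent.

Draw the initial states and the bonuses before the pairing. Except with exponentially small probability, the type counts are as required in Lemma \ref{lem:repair}. That lemma provides, for each $B$, a labeling to which Lemma \ref{lem:cert} applies. So an agent counted in $\ov z_B(t)$ lies in $B$, or has type outside $\mc W_0$, or receives labels for which $G_{w,\sigma}$ equals $1$ at $[t]$. By Lemma \ref{lem:repair}(ii) and the monotonicity of $G$, the last group has size at most $n\,(y_\LL(t,\xi+\eps)+C\eta)$, where $C$ depends only on the message system. Now take $\eta$ and $\delta$ small.
\end{proof}

The two propositions together give the main result.

\begin{theorem}\label{thm:main}
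Under Assumption (A), for every seed $\xi$ and $\eps>0$ there are a lasso and constants $\delta,\beta>0$, all independent of $n$, with the following property. For large $n$, with probability at least $1-e^{-\beta n}$, every set $B$ of at most $\delta n$ agents and every $B$-trajectory satisfy
\begin{equation}\label{sandwich}
y(t,\xi-\eps)-\eps\le\ul z_B(t)\le z(t)\le\ov z_B(t)\le y(t,\xi+\eps)+\eps\qquad\text{for all }t\ge0\,.
\end{equation}
Moreover,
\begin{equation}\label{sandwich-tree}
y(t,\xi-\eps)-\eps\le y(t',\xi)\le y(t,\xi+\eps)+\eps\qquad\text{whenever }[t']=[t]\,.
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{prop:tree}, applied at the seed $\xi+\eps/2$, gives a lasso $\LL_1$ and a time $T_1$, not smaller than its transient, such that
\[
y_{\LL_1}(t,\xi+\eps/2)\le y(t,\xi+\eps)+\eps/2\qquad\text{for }t\ge T_1\,.
\]
The dual model gives $\LL_2$ and $T_2$ in the same way. Let $\LL$ have transient $T=\max(T_1,T_2)$, and let its period be the least common multiple of the two periods. Times that are identified in $\LL$ are also identified in $\LL_1$ and in $\LL_2$.

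For $t\ge T$, the upper bound in \eqref{sandwich} follows from Proposition \ref{prop:graph} for $\LL_1$ and $\eps/2$. For $t<T$, it follows from Proposition \ref{prop:graph} for $\LL$ and the equality in \eqref{yL}. The upper bound in \eqref{sandwich-tree} is immediate for $t<T$, and follows from \eqref{yL} for $\LL_1$ otherwise. The lower bounds are the upper bounds for the dual model.
\end{proof}

\subsection{Regular seeds}

We now remove the shift of the seed. Define
\[
\Gamma(\xi,\eps)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\big(y(t,\xi+\eps)-y(t,\xi-\eps)\big)\,,
\]
and call $\xi$ \emph{regular} if $\Gamma(\xi,\eps)\to0$ as $\eps\to0$. This is a property of the recursion alone. It says that $\xi$ is not a tipping point for the long-run average adoption.

\begin{theorem}\label{thm:periodic}
Under Assumption (A), all but countably many seeds on each line $\{\xi+h\}$ are regular. If $\xi$ is regular, then $Y(\xi)=\lim_N\frac1N\sum_{t<N}y(t,\xi)$ exists. Moreover, for every $\eps>0$ there are integers $T,P$, constants $\delta,\beta>0$ and a set $\mc Q$ of at most $\eps P$ residues modulo $P$, all independent of $n$, with the following property. For large $n$, with probability at least $1-e^{-\beta n}$, for every set $B$ of at most $\delta n$ agents:
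\begin{enumerate}
\item[(i)] for all but $\eps nP$ pairs $(i,a)$ of an agent and a residue, $Z_i(t)$ takes one and the same value at all times $t\ge T$ with $t\equiv a\pmod P$, in all $B$-trajectories;
\item[(ii)] every $B$-trajectory satisfies $|z(t)-y(t,\xi)|\le\eps$ at all times $t\ge0$ whose residue is not in $\mc Q$.
\end{enumerate}
In particular, for the dynamics \eqref{dyn}, $\lim_N\frac1N\sum_{t<N}z(t)$ converges in probability to $Y(\xi)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\ov Y$ and $\ul Y$ be the upper and lower limits of the time averages of $y$. In the upper bound of \eqref{sandwich-tree}, take the infimum over $t$ in the class of $t'$ and then average over $t'$. This gives
\[
\ov Y(\xi)\le\ul Y(\xi+\eps)+\eps\qquad\text{for all }\xi\text{ and }\eps>0\,.
\]
Along a line, $\ov Y$ and $\ul Y$ are monotone, so they are both continuous outside a countable set. At a common continuity point they are equal, and $\Gamma(\xi,\eps)\le\ov Y(\xi+\eps)-\ul Y(\xi-\eps)\to0$. At any regular seed, the bound $\ov Y(\xi)\le\ul Y(\xi)+\Gamma(\xi,\eps)+\eps$ shows that $Y(\xi)$ exists.

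Now let $\xi$ be regular and $\eps\le1$. Choose $\eps_1$ with $\Gamma(\xi,\eps_1)+2\eps_1\le\eps^2$. Apply Theorem \ref{thm:main} with $\eps_1$, and let $T$ and $P$ be the transient and the period of its lasso. For a residue $a$, put
\[
d(a)=2\eps_1+\inf_{t\ge T,\ t\equiv a}\big(y(t,\xi+\eps_1)-y(t,\xi-\eps_1)\big)\,.
\]
The average of $d$ over the residues is at most $\eps^2$.

For $t\ge T$, the quantities $\ov z_B(t)$ and $\ul z_B(t)$ depend only on the residue $a$ of $t$. So \eqref{sandwich} and \eqref{sandwich-tree} give
\[
\ov z_B(t)-\ul z_B(t)\le d(a)\,,\qquad|z(t)-y(t,\xi)|\le d(a)\,.
\]
The first inequality gives (i). The second gives (ii) for $t\ge T$, with $\mc Q=\{a:d(a)>\eps\}$, which has at most $\eps P$ elements. For the finitely many times $t<T$, apply Theorem \ref{thm:main} again with a smaller tolerance and use the continuity of $y(t,\xi+h)$ in $h$. The last claim follows from (ii).
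\end{proof}

In the two special families the period does not depend on $\eps$, and the exceptional residues disappear.

\begin{theorem}\label{thm:special}
Consider an undirected threshold network and put $P=2$, or the directed LTM with stubborn agents and put $P=1$. Suppose that Assumption (A) holds and that $\xi$ is regular. For every $\eps>0$ there are $T$ and $\delta,\beta>0$ such that, for large $n$, with probability at least $1-e^{-\beta n}$, every $B$-trajectory with $|B|\le\delta n$ satisfies
\[
\sup_{t\ge0}|z(t)-y(t,\xi)|\le\eps\,,
\]
and all but $\eps n$ agents satisfy $Z_i(t+P)=Z_i(t)$ for all $t\ge T$.
\end{theorem}

\begin{proof}
By the last claim of Proposition \ref{prop:tree}, the lassos in the proof of Theorem \ref{thm:main} can all be given period $P$. Apply Theorem \ref{thm:periodic} with a tolerance smaller than $\min(\eps,1)/2$. Then $\mc Q$ is empty, and at most $\eps n$ agents occur in an exceptional pair.
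\end{proof}

\section{Examples}\label{sec:ex}

The first two examples use the following agents. Each observes three others through one-way links and has threshold $2$, except that a fraction $1/20$ of them are stubborn. If the observed agents are in state $1$ independently with probability $x$, then such an agent with seed $\xi$ is next in state $1$ with probability
\[
\phi_\xi(x)=\tfrac1{20}\,\xi+\tfrac{19}{20}\,(3x^2-2x^3)\,.
\]
For every $\xi$, this map sends each of the intervals $[0,0.2]$ and $[0.8,1]$ into itself.

\begin{example}[Every period occurs]
Arrange $M\ge2$ equal communities of such agents in a cycle, each observing the preceding one, with a separate pair of classes for each step. Add an audience as large as all the communities together, in which each member copies one agent of the first community. Stubborn agents are observed as often as the others, so (A) holds. Give the first community a seed above $0.8$ and the others seeds below $0.2$. At each time exactly one community has adoption above $0.8$, and this role moves around the cycle. Thus $y$ has a peak every $M$ steps, at least $0.2$ above its other values at times $t\ge1$. So, for an open set of seeds and small $\eps$, the period in Theorem \ref{thm:main} must be a multiple of $M$.
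\end{example}

\begin{example}[Local structure alone does not suffice]
Take one community that observes itself, with all in-degrees equal to $3$ and $\xi=0.1$. By Theorem \ref{thm:main}, with high probability $z(t)\le0.25$ forever, whatever any $o(n)$ agents do. Now arrange the same agents in a cycle of $L$ layers, each wired at random to the preceding one. If $L\to\infty$ slowly, this network has the same local limit $\mc T$. Yet holding one layer at $1$ drives every layer above $0.8$ within $L$ steps. This mechanism is known in coding theory as spatial coupling \cite{HMU}. It shows that Theorem \ref{thm:main} does not follow from local convergence.

The one-community model also shows that the shift of the seed in \eqref{sandwich} is needed. At $\xi=1/2$ one has $y(t,\xi)=1/2$ for all $t$. This fixed point of $\phi_{1/2}$ is unstable, and starting any fixed positive fraction of randomly chosen agents at $1$ sends the adoption above $0.8$.
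\end{example}

\begin{example}[Assumption (A) cannot be dropped]
Let every agent observe and copy one agent, and be observed by one. Then $y(t,\xi)=\xi$ for all $t$. The network is a uniform permutation, which has $o(n)$ cycles with high probability. Holding one agent of each cycle at $1$ eventually gives $z(t)=1$, so \eqref{sandwich} fails.
\end{example}

\section{Conclusion}

For monotone dynamics on sparse configuration models that satisfy Assumption (A), the local mean-field recursion bounds the fraction of adopters at all times, up to an arbitrarily small error and shift of the seed. At regular seeds, the dynamics is close to a periodic orbit whose period does not grow with the network, and a small enough targeted intervention has only a small effect on the long-run average adoption. This covers the non-progressive LTM on undirected and mixed networks under the conditions on types given in Section \ref{sec:model}.

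Three questions remain open. The proof gives no explicit bounds on $T$ and $P$. It does not decide whether a particular seed is regular, such as $1/2$ for majority dynamics, which is the case considered in \cite[Conjecture 1.5]{BCOTT}. Finally, outside the two families of Theorem \ref{thm:special}, we do not know whether the exceptional residues in Theorem \ref{thm:periodic} can be removed.

\end{document}
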